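\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{cor}[teor]{Corollary}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{defi}[teor]{Definition}
\newtheorem{dyn}[teor]{Definition and Notation}
\newtheorem{ej}[teor]{Example}
\newtheorem{rem}[teor]{Remark}
\newtheorem{main}[teor]{Main Theorem}
\newtheorem{Reminder}[teor]{Reminder}
\numberwithin{equation}{section}

\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\X{\underline X}
\newcommand\Y{\underline Y}
\newcommand\bR{\underline R}
\newcommand\bS{\underline S}
\DeclareMathOperator\rk{rank}
\DeclareMathOperator\pos{pos}
\DeclareMathOperator\nega{neg}
\DeclareMathOperator\St{St}
\DeclareMathOperator\id{Id}

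\title[Inertia and Comon's conjecture for real border rank]{An inertia version of M\"oller's bound and the failure of Comon's conjecture for real border rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quadrature rule is a symmetric decomposition of a moment tensor. M\"oller's lower bound for the number of nodes, in terms of commutators of the truncated GNS operators, holds equally for decompositions that are not symmetric. We give bounds in terms of inertia which do use the symmetry. We deduce that the border rank version of Comon's conjecture is false over the real numbers in every order $k\geq3$. More precisely, there are real symmetric tensors of arbitrarily large border rank whose real symmetric border rank exceeds their real border rank by any factor below $33/32$ if $k=3$, and by any factor below $k/(k-1)$ if $k\geq4$. In order three the same tensors separate the real symmetric rank from the real rank by any factor below $33/32$. The tensors are explicit. They are built from the localizing matrices of a log-normal density with different weights on the orthants. The complex case is not settled here.
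\end{abstract}

\maketitle

\section{Notation}

All vector spaces and all decompositions in this paper are real. We write $\X=(X_1,\ldots,X_n)$, and $\R[\X]_d$ is the space of polynomials of degree at most $d$. Its dimension is $s_d:=\binom{n+d}{n}$. For fixed $n$ and $j$,
\begin{equation}\label{folner}
s_{d+j}/s_d\longrightarrow1\qquad(d\to\infty).
\end{equation}
The unit vectors of $\Z^n$ are $e_1,\ldots,e_n$. We put $|\alpha|:=\sum_a\alpha_a$ and $\|\alpha\|^2:=\sum_a\alpha_a^2$. For two vectors $u,v$ of equal length, with real or polynomial entries, $u\cdot v:=\sum_ju_jv_j$.

A quadratic form $Q$ is identified with the symmetric bilinear form satisfying $Q(u,u)=Q(u)$. The numbers of its positive and negative eigenvalues are $\pos Q$ and $\nega Q$.

A \emph{tensor of order $k$} on a finite dimensional space $V$ is a $k$-linear form $F\colon V^k\to\R$. Its \emph{rank} $R(F)$ is the least $r$ such that $F$ is a sum of $r$ tensors $\ell_1\otimes\cdots\otimes\ell_k$ with $\ell_j\in V^*$. If $F$ is symmetric, its \emph{symmetric rank} $S(F)$ is the least $r$ such that
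\[
F=\sum_{i=1}^r\lambda_i\,\ell_i^{\otimes k}\qquad(\lambda_i\in\R,\ \ell_i\in V^*).
\]
The weights $\lambda_i$ may have either sign. The \emph{border rank} $\bR(F)$ is the least $r$ such that $F$ is a limit of tensors of rank at most $r$. The \emph{symmetric border rank} $\bS(F)$ is the least $r$ such that $F$ is a limit of symmetric tensors of symmetric rank at most $r$. Clearly $R\leq S$ and $\bR\leq\bS$.

\section{Introduction}

To extract minimizers from a Lasserre relaxation, one tries to write a linear form $L\in\R[\X]_{2d+2}^*$, which is nonnegative on squares, as a positive combination of point evaluations. Such a representation is a quadrature rule. The truncated GNS construction attaches to $L$ a euclidean space and self-adjoint operators on it:
\[
T_L:=\R[\X]_d/\{p\mid L(p^2)=0\},\qquad\langle p,q\rangle:=L(pq),\qquad\langle M_ap,q\rangle:=L(X_apq).
\]
L\'opez Quijorna \cite[Section 6]{LQ}, extending work of Mysovskikh, Xu and Putinar, shows that $L$ has a quadrature rule on $\R[\X]_{2d+1}$ with $\dim T_L$ nodes exactly when the $M_a$ commute. She also proves M\"oller's bound \cite{Mol,Put} in this generality: a rule on $\R[\X]_{2d+1}$ with $N$ nodes satisfies
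\begin{equation}\label{moller}
N\geq\dim T_L+\tfrac12\rk(M_aM_b-M_bM_a).
\end{equation}

The right hand side of \eqref{moller} is also Strassen's lower bound \cite{Str} for the border rank of the tensor with slices $\id,M_a,M_b$. So \eqref{moller} makes no use of the fact that a quadrature rule is a \emph{symmetric} decomposition. Whether anything can be lost by forgetting the symmetry is a well-known question. Comon's conjecture \cite{CGLM} asserts that $R(F)=S(F)$ for every symmetric tensor $F$. Its border version, see \cite{BGL,MV}, asserts that $\bR(F)=\bS(F)$. Both can be posed over $\R$ and over $\C$. The real border version is the relevant one when real moments are known only approximately, as they are when they come from a semidefinite solver or from a sample.

We state our two results on this question now.

\begin{teor}\label{A}
Put $c_3:=33/32$ and $c_k:=k/(k-1)$ for $k\geq4$. For every $k\geq3$ and every $c<c_k$ there are real symmetric tensors $F$ of order $k$, with $\bR(F)$ arbitrarily large, such that
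\[
\bS(F)\geq c\,\bR(F).
\]
\end{teor}

\begin{teor}\label{B}
For $k=3$ the tensors in Theorem \ref{A} can be chosen so that also
\[
S(F)\geq c\,R(F).
\]
\end{teor}

Both follow from the explicit inequalities of the Main Theorem \ref{main}. In order three one can even take moment tensors of probability measures (Corollary \ref{moment}). The prototype of our lower bounds is the following companion of \eqref{moller}, in which the inertia of an anticommutator replaces the rank of a commutator (Proposition \ref{anti}):
\begin{equation}\label{antieq}
3N\geq\dim T_L+\pos M_a+\pos M_b+\nega(M_aM_b+M_bM_a).
\end{equation}

Equality of the symmetric and the ordinary ranks is known in several cases of small rank or small dimension, see \cite{BGL,Fri,Sei} and, for complex tensors of minimal border rank, \cite{MV}. For the rank version, Shitov proposed a complex counterexample of order three \cite{Shi1}, see also the erratum \cite{Dra}. Real counterexamples were given by Shitov in order four \cite{Shi2} and by Wang and Seigal in order six \cite{WS}. Upper bounds for $S-R$ in order three are studied in \cite{Li}. The counterexamples just cited certify a difference of one, and they rest on the substitution method, which does not survive passage to a limit. We know of no earlier counterexample to the border version, over $\R$ or over $\C$, in any order.

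The paper is organized as follows. In Section \ref{form} we define our tensors in terms of localizing matrices. In Section \ref{meas} we construct a measure for which the localizing matrices of all monomials are definite, with signs that no point of $\R^n$ needs to have. In Section \ref{upper} we find short nonsymmetric decompositions. They combine Lagrange interpolation, the vertices of a regular simplex and the degeneration of Coppersmith and Winograd \cite{CW}. Section \ref{inertia} contains the inertia bounds. Counting summands by inertia is an old idea, familiar from the theorem of Graham and Pollak \cite{GP}, and the block form that we use in order three is a symmetric analogue of Ottaviani's presentation \cite{Ott} of Strassen's equations. In Section \ref{mainsec} we prove the Main Theorem. For Theorem \ref{B} this needs a version of Kneser's theorem due to Mirandola and Z\'emor \cite{MZ}. The last section has consequences and examples.

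\section{Formulation of the problem}\label{form}

Let $\Y$ be a finite tuple of variables. By homogenization, the symmetric tensors of order $k$ on $\R[\Y]_1$ are exactly the maps
\begin{equation}\label{momenttensor}
(p_1,\ldots,p_k)\longmapsto\Lambda(p_1\cdots p_k)\qquad(\Lambda\in\R[\Y]_k^*).
\end{equation}
We call \eqref{momenttensor} the \emph{moment tensor} of $\Lambda$. A quadrature rule for $\Lambda$ with $r$ nodes shows that it has symmetric rank at most $r$. We look for a tensor that has a short nonsymmetric decomposition although all nearby symmetric tensors have only long symmetric ones. Our candidates are the following.

\begin{dyn}\label{tensor}
Let $L\in\R[\X]^*$, $k\geq3$ and $d,m\geq1$. Put
\[
U:=(\R[\X]_d)^m,\qquad V:=\R[\X]_1\oplus U.
\]
The symmetric tensor $F_L$ of order $k$ on $V$ is defined by
\[
F_L\bigl((x_1,u_1),\ldots,(x_k,u_k)\bigr):=\sum_{1\leq i<j\leq k}L\Bigl((u_i\cdot u_j)\prod_{l\neq i,j}x_l\Bigr).
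\]
Up to the factor $\binom k2$, it is the polarization of the form $(x,u)\mapsto L(x^{k-2}\,u\cdot u)$.
\end{dyn}

\begin{defi}
Let $F$ be any symmetric tensor of order $k$ on $V$, and let $\gamma\in\N_0^n$ with $|\gamma|\leq k-2$. Write $\X^\gamma=y_1\cdots y_{k-2}$ with $y_l\in\{1,X_1,\ldots,X_n\}\subseteq\R[\X]_1$. The \emph{slice} $F^\gamma$ is the quadratic form on $U$ given by
\[
F^\gamma(u,v):=F\bigl((y_1,0),\ldots,(y_{k-2},0),(0,u),(0,v)\bigr).
\]
\end{defi}

The slices depend linearly on $F$. We write linear forms on $V$ as $\ell+c$ with $\ell\in\R[\X]_1^*$ and $c\in U^*$. The next lemma is read off from the definitions.

\begin{lem}\label{slices}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $F_L^\gamma(u,v)=L(\X^\gamma\,u\cdot v)$. Thus $F_L^\gamma$ is the direct sum of $m$ copies of the localizing matrix of $\X^\gamma$ on $\R[\X]_d$.
\item $F_L$ vanishes on $U^k$.
\item If $F=\lambda(\ell+c)^{\otimes k}$, then $F^\gamma=\lambda\,\ell(1)^{k-2-|\gamma|}\,\ell(X_1)^{\gamma_1}\cdots\ell(X_n)^{\gamma_n}\,c^2$.
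\end{enumerate}
\end{lem}

If $k=3$ and $L$ is positive on nonzero squares, the slices of $F_L$ in an orthonormal basis are therefore $m$ copies of the identity and of the truncated GNS operators.

\section{A measure with definite localizing matrices}\label{meas}

A \emph{sign pattern} is a map $\varepsilon\colon\N_0^n\to\{\pm1\}$ such that $\varepsilon(0)=1$ and $\varepsilon(\gamma)$ depends only on $\gamma$ modulo $2$. We do not require $\varepsilon(\gamma+\delta)=\varepsilon(\gamma)\varepsilon(\delta)$. Such patterns underlie the standard examples of semiorderings that are not orderings \cite[Chapter 5]{PD}. Forcing definiteness by rapid growth of the moments is also classical, see \cite{Frd}.

\begin{prop}\label{signs}
For every sign pattern $\varepsilon$ there is a probability measure on $\R^n$, with finite moments, whose integral $L_\varepsilon\in\R[\X]^*$ satisfies
\[
\varepsilon(\gamma)\,L_\varepsilon(\X^\gamma p^2)>0\qquad\text{for all }\gamma\in\N_0^n\text{ and all }p\in\R[\X]\setminus\{0\}.
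\]
\end{prop}

\begin{proof}
Put $\tau:=1+n2^{n+2}$. Let $\eta(\alpha):=1$ if all entries of $\alpha$ are even, and $\eta(\alpha):=2^{-n}\varepsilon(\alpha)$ otherwise. Define
\begin{equation}\label{defL}
L_\varepsilon(\X^\alpha):=\eta(\alpha)\,\tau^{\|\alpha\|^2}.
\end{equation}
To see that these are moments, choose $\sigma\in\{\pm1\}^n$ at random with the positive probabilities $2^{-n}\sum_{\gamma\in\{0,1\}^n}\eta(\gamma)\sigma^\gamma$. Then $\sigma^\alpha$ has expectation $\eta(\alpha)$. Let $g_1,\ldots,g_n$ be centered normal variables of variance $2\log\tau$, independent of each other and of $\sigma$. The vector $(\sigma_1e^{g_1},\ldots,\sigma_ne^{g_n})$ has the moments \eqref{defL}.

Now let $p=\sum_\alpha p_\alpha\X^\alpha$ and put $y_\alpha:=p_\alpha\tau^{\|2\alpha+\gamma\|^2/2}$. The parallelogram law gives
\[
\|\alpha+\beta+\gamma\|^2=\tfrac12\|2\alpha+\gamma\|^2+\tfrac12\|2\beta+\gamma\|^2-\|\alpha-\beta\|^2,
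\]
and hence
\[
L_\varepsilon(\X^\gamma p^2)=\sum_{\alpha,\beta}\eta(\alpha+\beta+\gamma)\,\tau^{-\|\alpha-\beta\|^2}y_\alpha y_\beta.
\]
On the diagonal we have $\varepsilon(\gamma)\eta(2\alpha+\gamma)\geq2^{-n}$. Off the diagonal we use $|\eta|\leq1$ and $2|y_\alpha y_\beta|\leq y_\alpha^2+y_\beta^2$. This yields
\[
\varepsilon(\gamma)L_\varepsilon(\X^\gamma p^2)\geq\Bigl(2^{-n}-\sum_{\delta\in\Z^n\setminus\{0\}}\tau^{-\|\delta\|^2}\Bigr)\sum_\alpha y_\alpha^2.
\]
The sum over $\delta$ is at most $(1+\frac2{\tau-1})^n-1\leq\exp(2^{-n-1})-1<2^{-n}$.
\end{proof}

\section{Nonsymmetric decompositions}\label{upper}

In this section $L\in\R[\X]^*$ is arbitrary. A Gaussian rule for $L$ need not exist, but there is always a nonsymmetric substitute with almost the same number of terms when $d$ is large. This is the usual evaluation and interpolation scheme for multiplying polynomials. A similar use of it for truncated multiplication operators is made in \cite[Corollary 16]{EG}.

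\begin{lem}\label{interpolation}
There are a set $Z\subseteq\R^n$ with $|Z|=s_{d+k-2}$ and polynomials $q_z$ $(z\in Z)$ such that
\[
L(pff')=\sum_{z\in Z}p(z)\,f(z)\,L(q_zf')\qquad\text{for all }p\in\R[\X]_{k-2}\text{ and }f,f'\in\R[\X]_d.
\]
\end{lem}

\begin{proof}
The point evaluations span $\R[\X]_{d+k-2}^*$. Choose $Z$ such that the evaluations at its points form a basis, and let $(q_z)$ be the dual basis. Then $pf=\sum_zp(z)f(z)q_z$. Multiply by $f'$ and apply $L$.
\end{proof}

The two factors $f,f'$ play different roles in this formula. In $F_L$ every two of the $k$ arguments are paired with each other, so for $k\geq3$ we cannot simply assign one role to each argument. Giving both roles to every argument would double the number of terms. The next lemma lowers this factor from $2$ to $2(k-1)/k$. It is essential that nothing is required for $i=j$.

\begin{lem}\label{simplex}
Let $t\geq1$, $m=kt$ and $g=(k-1)t$. There are linear maps $\Phi_i,\Psi_i\colon\R^m\to\R^g$ $(1\leq i\leq k)$ such that
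\[
y\cdot y'=\Phi_iy\cdot\Psi_jy'+\Psi_iy\cdot\Phi_jy'\qquad\text{for all }y,y'\in\R^m\text{ and all }i\neq j.
\]
\end{lem}

\begin{proof}
By taking direct sums we may assume $t=1$. Let $w_1,\ldots,w_k\in\R^{k-1}$ be the vertices of a regular simplex centered at the origin, scaled so that $w_i\cdot w_j=-1$ for $i\neq j$. For $y=(\bar y,y_k)\in\R^{k-1}\times\R$ put
\[
\Phi_iy:=\bar y+y_kw_i,\qquad\Psi_iy:=\tfrac12(\bar y-y_kw_i).
\]
The right hand side of the claim equals $\bar y\cdot\bar y'-y_ky_k'\,w_i\cdot w_j=y\cdot y'$.
\end{proof}

\begin{prop}\label{ub}
Let $m=kt$. Then
\[
\bR(F_L)\leq\bigl(2(k-1)t+k\bigr)s_{d+k-2}.
\]
If $k=3$, then moreover $R(F_L)\leq8t\,s_{d+1}$.
\end{prop}

\begin{proof}
The identity of Lemma \ref{simplex} is bilinear, so it also holds for vectors with polynomial entries. For $z\in Z$, $1\leq h\leq g$, $1\leq i\leq k$ and $\sigma\in\{\pm1\}$ define linear forms on $U$ by
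\[
a_i^{z,h}(u):=(\Phi_iu)_h(z),\qquad b_i^{z,h}(u):=L\bigl(q_z(\Psi_iu)_h\bigr),\qquad c_i^{z,h,\sigma}:=a_i^{z,h}+\sigma b_i^{z,h}.
\]
Let $i\neq j$, $p\in\R[\X]_{k-2}$ and $u,v\in U$. Expand $u\cdot v$ by Lemma \ref{simplex}. Apply Lemma \ref{interpolation} to each product, with the component of $\Phi_iu$ or $\Phi_jv$ in the role of $f$. We obtain
\begin{equation}\label{pair}
\begin{aligned}
L(p\,u\cdot v)&=\sum_{z,h}p(z)\Bigl(a_i^{z,h}(u)\,b_j^{z,h}(v)+b_i^{z,h}(u)\,a_j^{z,h}(v)\Bigr)\\
&=\frac12\sum_{z,h,\sigma}\sigma\,p(z)\,c_i^{z,h,\sigma}(u)\,c_j^{z,h,\sigma}(v).
\end{aligned}
\end{equation}
As in \cite{CW}, we introduce a parameter $\theta\in\R$ and consider the tensor
\[
G(\theta)\bigl((x_1,u_1),\ldots,(x_k,u_k)\bigr):=\frac12\sum_{z,h,\sigma}\sigma\prod_{i=1}^k\Bigl(x_i(z)+\theta\,c_i^{z,h,\sigma}(u_i)\Bigr).
\]
Its rank is at most $2g|Z|$. Write $G(\theta)=G_0+\theta G_1+\cdots+\theta^kG_k$. Summing over $\sigma$ shows $G_0=0$. Next,
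\[
G_1\bigl((x_1,u_1),\ldots,(x_k,u_k)\bigr)=\sum_{z\in Z}\sum_{i=1}^k\Bigl(\sum_hb_i^{z,h}(u_i)\Bigr)\prod_{l\neq i}x_l(z),
\]
so $R(G_1)\leq k|Z|$. Finally, \eqref{pair} with $p=\prod_{l\neq i,j}x_l$, $u=u_i$ and $v=u_j$, summed over $i<j$, says that $G_2=F_L$. Therefore
\[
F_L=\lim_{\theta\to0}\theta^{-2}\bigl(G(\theta)-\theta G_1\bigr)
\]
has border rank at most $(2g+k)|Z|$. If $k=3$, then $F_L=\frac12(G(1)+G(-1))$, which has rank at most $4g|Z|=8t\,s_{d+1}$.
\end{proof}

\section{The inertia bounds}\label{inertia}

\begin{Reminder}\label{rem}
Let $Q,Q'$ be quadratic forms on a finite dimensional space $W$. The number $\pos Q$ is the largest dimension of a subspace on which $Q$ is positive definite. It is also the least codimension of a subspace on which $Q\leq0$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item $\pos(Q+Q')\leq\pos Q+\pos Q'$.
\item $\pos$ does not increase when $Q$ is pulled back along a linear map $W'\to W$.
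\item $\pos$ is lower semicontinuous.
\end{enumerate}
\end{Reminder}

We begin with the orders $k\geq4$, where the slices of $F_L$ suffice.

\begin{prop}\label{lb4}
Let $k\geq4$ and $n=2h$, where $h$ is a power of $2$. Let $H\in\{\pm1\}^{h\times h}$ be a Hadamard matrix, so that $H^TH=hI$. Let $\varepsilon$ be a sign pattern with
\begin{equation}\label{eps4}
\varepsilon(e_a+e_{h+b})=H_{ab}\qquad(1\leq a,b\leq h),
\end{equation}
and let $L=L_\varepsilon$. Then $\bS(F_L)\geq2ms_d/(1+h^{-1/2})$.
\end{prop}

\begin{proof}
For a symmetric tensor $F$ of order $k$ on $V$ put
\[
\kappa(F):=\sum_{a,b=1}^h\pos\bigl(H_{ab}\,F^{e_a+e_{h+b}}\bigr).
\]
By Lemma \ref{slices}(i) and Proposition \ref{signs}, all forms in this sum are positive definite for $F=F_L$. Hence $\kappa(F_L)=h^2ms_d$.

Let $F=\lambda(\ell+c)^{\otimes k}$. By Lemma \ref{slices}(iii), $\kappa(F)$ is at most the number of pairs $(a,b)$ with $H_{ab}\sigma_a\sigma_b'=1$. Here $\sigma_a$ is the sign of $\lambda\ell(1)^{k-4}\ell(X_a)$ and $\sigma'_b$ is the sign of $\ell(X_{h+b})$, where we give zero the sign $+1$. This number is
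\[
\tfrac12\bigl(h^2+\sigma^TH\sigma'\bigr)\leq\tfrac12\bigl(h^2+h^{3/2}\bigr).
\]
By \ref{rem}(i), $\kappa(F)\leq\frac r2(h^2+h^{3/2})$ whenever $S(F)\leq r$. By \ref{rem}(iii), the same holds whenever $\bS(F)\leq r$. Apply this to $F_L$.
\end{proof}

For $k=3$ only the slices of $1,X_1,\ldots,X_n$ are available, and a single term can match the signs of all of them. We have to recover products of variables from these slices.

\begin{defi}
For quadratic forms $A,B,C$ on $W$, let $\Delta(A,B,C)$ be the quadratic form on $W^3$ given by
\[
(u,v,w)\longmapsto A(v,w)+B(u,w)+C(u,v).
\]
It depends linearly on the triple $(A,B,C)$.
\end{defi}

\begin{lem}\label{delta}
Let $q=\dim W\geq1$ and $\Delta=\Delta(A,B,C)$.
\begin{enumerate}[label=(\roman*)]
\item $\pos\Delta\leq2q$.
\item Let $C$ be positive definite, and regard $A,B$ as self-adjoint operators for the inner product $C$. Then $\pos\Delta=q+\nega(AB+BA)$.
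\item If $A,B,C$ are positive definite, then $\pos\Delta\leq2q-1$.
\item Let $W=\R$, so that $A,B,C$ are numbers. Then $\pos\Delta=1$ if $ABC>0$, and $\pos\Delta=2$ if $ABC<0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The form $\Delta$ vanishes on $W\times\{0\}\times\{0\}$.

(ii) We have $\Delta(u,v,w)=\langle u+Aw,v+Bw\rangle-\langle Aw,Bw\rangle$. In the coordinates $(u+Aw,\,v+Bw,\,w)$ this is the direct sum of a form with $q$ positive eigenvalues and of $-\frac12(AB+BA)$.

(iii) The operator $AB+BA$ in (ii) has positive trace, so it is not negative definite.

(iv) Substituting $(Au,Bv,Cw)$ for $(u,v,w)$ gives $ABC\,(vw+uw+uv)$. The form $vw+uw+uv$ has one positive and two negative eigenvalues.
\end{proof}

\begin{prop}\label{anti}
Let $L\in\R[\X]_{2d+2}^*$ be nonnegative on squares and let $a\neq b$. If $L$ has a quadrature rule on $\R[\X]_{2d+1}$ with $N$ nodes and positive weights, then \eqref{antieq} holds.
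\end{prop}

\begin{proof}
The evaluations at the nodes are well defined on $T_L$, since $L(p^2)=0$ forces $p\in\R[\X]_d$ to vanish at them. So the triple of forms $(M_a,M_b,\id)$ is a sum of $N$ triples, each pulled back from a triple of numbers $(A,B,C)$ with $C>0$. For such numbers
\[
\pos A+\pos B+\pos\Delta(A,B,C)\leq3.
\]
This follows from Lemma \ref{delta}(iv) if $AB\neq0$, and then from \ref{rem}(iii) in general. Now use \ref{rem}(i), \ref{rem}(ii) and Lemma \ref{delta}(ii).
\end{proof}

For three positive numbers, one third of the eigenvalues of $\Delta$ are positive. For three positive definite localizing matrices the proportion can be almost two thirds.

\begin{lem}\label{large}
Let $L\in\R[\X]^*$ and $y_1,y_2,y_3\in\{1,X_1,\ldots,X_n\}$. Suppose that $L(y_1y_2y_3\,p^2)<0$ for all $p\neq0$. Let $A,B,C$ be the forms $L(y_l\,u\cdot v)$ on $U$ for $l=1,2,3$. Then $\pos\Delta(A,B,C)\geq2ms_{d-1}$.
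\end{lem}

\begin{proof}
Consider the vectors $(y_1p_1,y_2p_2,y_3p_3)\in U^3$ with $p_l\in(\R[\X]_{d-1})^m$ and $p_1+p_2+p_3=0$. They form a subspace of dimension $2ms_{d-1}$. On it $\Delta$ takes the value
\[
L\bigl(y_1y_2y_3\,(p_2\cdot p_3+p_1\cdot p_3+p_1\cdot p_2)\bigr)=-\frac12\sum_{l=1}^3L(y_1y_2y_3\,p_l\cdot p_l),
\]
which is positive unless all $p_l$ vanish.
\end{proof}

We need to beat the factor $4/3$ in Proposition \ref{ub}. For this we average over many triples.

\begin{dyn}
Let $n\geq3$. For a tuple $\mathbf A=(A_1,\ldots,A_n)$ of quadratic forms on $W$ put
\[
\iota(\mathbf A):=\frac3{4n}\sum_{a=1}^n\pos A_a+\binom n3^{-1}\sum_{a<b<c}\pos\Delta(A_a,A_b,A_c).
\]
By Reminder \ref{rem}, $\iota$ is subadditive, does not increase under pullback, and is lower semicontinuous.
\end{dyn}

\begin{lem}\label{capacity}
If $\dim W=q\geq1$, then $\iota(\mathbf A)\leq3q-1+3/n$.
\end{lem}

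\begin{proof}
Three independent uniform elements of $\{1,\ldots,n\}$ fail to be distinct with probability at most $3/n$. We use this twice.

Let $q=1$. By semicontinuity we may assume that all the numbers $A_a$ are nonzero. Let $\sigma_a$ be their signs, $\beta$ the mean of the $\sigma_a$, and $E$ the mean of $\sigma_a\sigma_b\sigma_c$ over $a<b<c$. Then $|E-\beta^3|\leq6/n$. By Lemma \ref{delta}(iv),
\[
\iota(\mathbf A)=\frac34\cdot\frac{1+\beta}2+\frac{3-E}2\leq\frac{15}8+\frac{3\beta-4\beta^3}8+\frac3n\leq2+\frac3n.
\]
The last step uses $1-3\beta+4\beta^3=(1+\beta)(1-2\beta)^2\geq0$.

Let $q\geq2$, and let $\rho$ be the proportion of indices $a$ for which $A_a$ is positive definite. The proportion of triples $a<b<c$ for which all three forms are positive definite is at least $\rho^3-3/n$. By Lemma \ref{delta}(i) and (iii),
\[
\iota(\mathbf A)\leq\frac34(q-1+\rho)+2q-\rho^3+\frac3n=\frac{11}4q-\frac12-\frac{(1+\rho)(1-2\rho)^2}4+\frac3n.
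\]
Finally, $\frac{11}4q-\frac12\leq3q-1$ for $q\geq2$.
\end{proof}

For a symmetric tensor $F$ of order three on $V$ we write $\iota(F):=\iota(F^{e_1},\ldots,F^{e_n})$.

\begin{prop}\label{lb3}
Let $k=3$ and $n\geq3$. Let $\varepsilon$ be a sign pattern with
\begin{equation}\label{eps3}
\varepsilon(e_a)=1\ \text{ for all }a,\qquad\varepsilon(e_a+e_b+e_c)=-1\ \text{ for all }a<b<c,
\end{equation}
and let $L=L_\varepsilon$. Then
\[
\frac{11}4\,ms_{d-1}\leq\iota(F_L)\leq\Bigl(2+\frac3n\Bigr)\bS(F_L).
\]
\end{prop}

\begin{proof}
By Lemma \ref{slices}(i), Proposition \ref{signs} and Lemma \ref{large} we have $\iota(F_L)\geq\frac34ms_d+2ms_{d-1}$. This gives the first inequality.

The slices of $F=\lambda(\ell+c)^{\otimes3}$ are pulled back along $c\colon U\to\R$. So $\iota(F)\leq2+3/n$ by Lemma \ref{capacity}. Subadditivity and semicontinuity give the second inequality.
\end{proof}

\section{Main Theorem}\label{mainsec}

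An exact symmetric decomposition of $F_L$ must in addition cancel on $U^3$. We show that this doubles the lower bound of Proposition \ref{lb3}.

For a finite set $I$ we regard $\R^I$ as an algebra under coordinatewise multiplication. For subspaces $\mathcal C,\mathcal D\subseteq\R^I$ let $\mathcal{CD}$ be the span of all products of their elements, and put $\St(\mathcal D):=\{y\in\R^I\mid y\mathcal D\subseteq\mathcal D\}$. This is a unital subalgebra. The unital subalgebras of $\R^I$ are the algebras of functions that are constant on the blocks of some partition of $I$. In particular there are only finitely many.

The following lemma is a case of Kneser's theorem for codes \cite{MZ}. We include its proof, which uses Dyson's transform, to keep the paper self-contained.

\begin{lem}\label{kneser}
Suppose that the subspace $\mathcal C\subseteq\R^I$ contains an invertible element and that $\St(\mathcal C^2)$ consists of the constants. Then $\dim\mathcal C^2\geq2\dim\mathcal C-1$.
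\end{lem}

\begin{proof}
We first prove the following claim. If $\mathcal B,\mathcal D$ are subspaces such that $1\in\mathcal B$ and $\mathcal D$ contains an invertible element, then there is a subspace $\mathcal W$ with
\[
\mathcal D\subseteq\mathcal W\subseteq\mathcal{BD}\qquad\text{and}\qquad\dim\mathcal W+\dim\St(\mathcal W)\geq\dim\mathcal B+\dim\mathcal D.
\]
We use induction on $\dim\mathcal B$. Suppose that $e\mathcal B\subseteq\mathcal D$ for every invertible $e\in\mathcal D$. These $e$ span $\mathcal D$, so $\mathcal B\subseteq\St(\mathcal D)$, and we take $\mathcal W=\mathcal D$. Otherwise choose an invertible $e\in\mathcal D$ with $e\mathcal B\not\subseteq\mathcal D$ and put
\[
\mathcal B':=\mathcal B\cap e^{-1}\mathcal D,\qquad\mathcal D':=\mathcal D+e\mathcal B.
\]
Then $1\in\mathcal B'\subsetneq\mathcal B$, $\mathcal D\subseteq\mathcal D'$ and $\mathcal B'\mathcal D'\subseteq\mathcal{BD}$, and the sum of the two dimensions is unchanged. The induction hypothesis for $\mathcal B',\mathcal D'$ proves the claim.

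For each invertible $y\in\mathcal C$, apply the claim to $\mathcal B=y^{-1}\mathcal C$ and $\mathcal D=\mathcal C$, and multiply the resulting subspace by $y$. We get $\mathcal W_y$ with
\[
y\mathcal C\subseteq\mathcal W_y\subseteq\mathcal C^2\qquad\text{and}\qquad\dim\mathcal W_y+\dim\St(\mathcal W_y)\geq2\dim\mathcal C.
\]
The invertible elements are dense in $\mathcal C$, so finitely many proper subspaces of $\mathcal C$ cannot cover them. Hence there is a subalgebra $\mathcal H$ such that the $y$ with $\St(\mathcal W_y)=\mathcal H$ span $\mathcal C$. The sum of the corresponding $\mathcal W_y$ is $\mathcal C^2$. Thus $\mathcal H\subseteq\St(\mathcal C^2)$, so $\dim\mathcal H=1$, and the lemma follows.
\end{proof}

\begin{prop}\label{lbrank}
Let $n\geq3$, and let $F$ be a symmetric tensor of order three on $V$ that vanishes on $U^3$. Then
\[
\iota(F)\leq\Bigl(1+\frac3{2n}\Bigr)S(F).
\]
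\end{prop}

\begin{proof}
Put $r=S(F)$. Since real numbers have real cube roots, we can write $F=\sum_{i=1}^r(\ell_i+c_i)^{\otimes3}$. Let $I:=\{i\mid c_i\neq0\}$. If $I$ is empty, then $\iota(F)=0$. Otherwise put
\[
\mathcal C:=\{(c_i(u))_{i\in I}\mid u\in U\}\subseteq\R^I.
\]
This subspace contains an invertible element. The hypothesis says that $\sum_ic_i(u)c_i(v)c_i(w)=0$ for all $u,v,w\in U$. In other words, $\mathcal C^2$ is orthogonal to $\mathcal C$.

Let $J$ run through the blocks of the partition of $I$ that belongs to $\St(\mathcal C^2)$. Let $\mathcal C_J\subseteq\R^J$ be the restriction of $\mathcal C$ to $J$, and put $q_J:=\dim\mathcal C_J\geq1$. The indicator function of each block stabilizes $\mathcal C^2$, so $\mathcal C^2=\bigoplus_J\mathcal C_J^2$. It follows that $\mathcal C_J^2$ is orthogonal to $\mathcal C_J$ in $\R^J$. An element of $\St(\mathcal C_J^2)$, extended by zero, stabilizes $\mathcal C^2$ and is therefore constant on $J$. Lemma \ref{kneser} now gives
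\begin{equation}\label{block}
|J|\geq q_J+\dim\mathcal C_J^2\geq3q_J-1\geq2.
\end{equation}

By Lemma \ref{slices}(iii), the tuple $(F^{e_1},\ldots,F^{e_n})$ is the sum of the tuples
\[
\mathbf A_J:=\Bigl(\sum_{i\in J}\ell_i(X_a)\,c_i^2\Bigr)_{1\leq a\leq n}.
\]
Each $\mathbf A_J$ is pulled back along the map $U\to\mathcal C_J$. By Lemma \ref{capacity} and \eqref{block},
\[
\iota(\mathbf A_J)\leq3q_J-1+\frac3n\leq\Bigl(1+\frac3{2n}\Bigr)|J|.
\]
Summing over $J$ proves the proposition.
\end{proof}

\begin{main}\label{main}
Let $k\geq3$, $d,t\geq1$ and $m=kt$. Let $L=L_\varepsilon$ be given by \eqref{defL}, and let $F=F_L$ be the tensor of Definition \ref{tensor}. Then
\[
kt\,s_d\leq\bR(F)\leq\bigl(2(k-1)t+k\bigr)s_{d+k-2}.
\]
Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $k\geq4$, $n=2h$ with $h$ a power of $2$, and $\varepsilon$ satisfies \eqref{eps4}, then
\[
\bS(F)\geq\frac{2kt\,s_d}{1+h^{-1/2}}.
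\]
\item If $k=3$, $n\geq3$ and $\varepsilon$ satisfies \eqref{eps3}, then
\[
\bS(F)\geq\frac{33\,t\,s_{d-1}}{8\,(1+\frac3{2n})},\qquad S(F)\geq\frac{33\,t\,s_{d-1}}{4\,(1+\frac3{2n})},\qquad R(F)\leq8t\,s_{d+1}.
\]
\end{enumerate}
\end{main}

\begin{proof}
Fixing all but two arguments of a tensor of border rank $r$ leaves a bilinear form of rank at most $r$. The slice $F^0$ is positive definite on $U$, so $\bR(F)\geq\dim U=kt\,s_d$. The upper bounds are Proposition \ref{ub}. Part (i) is Proposition \ref{lb4}. The bound for $\bS(F)$ in (ii) is Proposition \ref{lb3}. The bound for $S(F)$ follows from the first inequality of Proposition \ref{lb3} together with Proposition \ref{lbrank}, which applies by Lemma \ref{slices}(ii).
\end{proof}

\begin{proof}[Proof of Theorems \ref{A} and \ref{B}]
Sign patterns as in \eqref{eps4} and in \eqref{eps3} exist, because in each case the listed exponents are distinct and nonzero modulo $2$. For $k\geq4$ the Main Theorem gives
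\[
\frac{\bS(F)}{\bR(F)}\geq\frac1{1+h^{-1/2}}\cdot\frac{2kt}{2(k-1)t+k}\cdot\frac{s_d}{s_{d+k-2}}.
\]
For $k=3$ it gives
\begin{equation}\label{ratio}
\min\Bigl\{\frac{\bS(F)}{\bR(F)},\,\frac{S(F)}{R(F)}\Bigr\}\geq\frac{33}{32}\cdot\frac1{1+\frac3{2n}}\cdot\frac{4t}{4t+3}\cdot\frac{s_{d-1}}{s_{d+1}}.
\end{equation}
Given $c<c_k$, fix $n$ and $t$ sufficiently large. By \eqref{folner}, the right hand sides exceed $c$ for all large $d$. Finally, $\bR(F)\geq kt\,s_d$ tends to infinity with $d$.
\end{proof}

\section{Consequences and examples}

In order three the gap already occurs for moments of measures.

\begin{cor}\label{moment}
For every $c<33/32$ there are finitely supported probability measures whose moment tensors $F$ of order three have arbitrarily large border rank and satisfy $\bS(F)\geq c\,\bR(F)$ and $S(F)\geq c\,R(F)$.
\end{cor}

\begin{proof}
Take $F_L$ as in part (ii) of the Main Theorem and put $F:=F_L+F'$, where
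\[
F'\bigl((x_1,u_1),(x_2,u_2),(x_3,u_3)\bigr):=L(x_1x_2x_3).
\]
Adding $F'$ changes each of the four ranks by at most $S(F')$, which is bounded in terms of $n$ alone. By \eqref{ratio}, the stated inequalities hold if $n$ and $t$ are large and then $d$ is large.

Identify $V$ with a space $\R[\Y]_1$ in such a way that $(1,0)$ becomes the constant $1$. Then $F$ is the moment tensor of some $\Lambda\in\R[\Y]_3^*$ with $\Lambda(1)=1$. If $p\neq0$ corresponds to $(x,u)$, then $\Lambda(p^2)=L(x^2)+L(u\cdot u)>0$. A nonnegative polynomial of degree at most three has degree at most two and is a sum of squares. So $\Lambda$ is strictly positive on the nonzero nonnegative polynomials in $\R[\Y]_3$. By duality, $\Lambda$ is an interior point of the closure of the convex cone generated by the point evaluations. Hence it lies in this cone itself.
\end{proof}

By a theorem of Banach \cite{Ban}, a best euclidean approximation of a symmetric tensor by a tensor of rank one can be chosen symmetric. The corresponding question for higher ranks is studied in \cite{FS}. We find that requiring symmetric summands can spoil the approximation on an open set of tensors, even when more summands are allowed.

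\begin{cor}
Let $k\geq3$, $1<c<c_k$ and $K>0$. There are a space $V$ and an integer $r\geq1$ with the following property. For any norm on the tensors of order $k$ on $V$, there is a nonempty open subset of the space of symmetric tensors whose elements $F$ satisfy
\[
\inf_{S(G)<cr}\|F-G\|>K\inf_{R(G)\leq r}\|F-G\|.
\]
\end{cor}

\begin{proof}
Take $F$ from Theorem \ref{A} and $r=\bR(F)$. At this $F$ the left hand side is positive and the right hand side is zero. Both sides are continuous in $F$.
\end{proof}

\begin{ej}
Let $k=3$, $n=100$, $t=200$ and $d=10^5$. Since
\[
\frac{s_{d-1}}{s_{d+1}}=\frac{d(d+1)}{(d+n)(d+n+1)},
\]
the right hand side of \eqref{ratio} exceeds $1.01$. The tensor has explicit rational entries, but the dimension $101+600\,s_d$ of the underlying space is enormous. We have not tried to minimize it.
\end{ej}

\begin{ej}
The mechanism can be seen in a much smaller example if symmetry is required in two arguments only. Let $n=2$, $m=1$, $\varepsilon(e_1)=\varepsilon(e_2)=1$ and $\varepsilon(e_1+e_2)=-1$. Let $A,B,C$ be the localizing matrices of $X_1,X_2,1$ for $L_\varepsilon$ on $\R[\X]_d$. By Lemma \ref{interpolation} they lie in the span of $s_{d+1}$ matrices of rank one. On the other hand, by Proposition \ref{signs} and Lemma \ref{large},
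\[
\pos A+\pos B+\pos C+\pos\Delta(A,B,C)\geq3s_d+2s_{d-1}.
\]
For a triple of numbers the left hand side is at most $4$, by Lemma \ref{delta}(iv) and semicontinuity. So at least $(3s_d+2s_{d-1})/4$ \emph{symmetric} matrices of rank one are needed, for this triple and for all nearby triples. The quotient of the two counts tends to $5/4$. For $d=11$ we obtain three positive definite $78\times78$ matrices that lie in the span of $91$ matrices of rank one, but not in the span of $91$ symmetric ones.

For the same $L_\varepsilon$, inequality \eqref{antieq} gives $N\geq\frac23(s_d+s_{d-1})$, which is asymptotic to $\frac43s_d$. The commutator of $M_1$ and $M_2$ vanishes on $\R[\X]_{d-1}$, so the right hand side of \eqref{moller} is at most $s_d+\frac12(d+1)$.
\end{ej}

\begin{rem}
We do not claim that the constants $c_k$ are optimal. Our lower bounds for the symmetric ranks rest on Sylvester's law of inertia, so they say nothing about decompositions over $\C$. The complex border version of Comon's conjecture is not decided by this paper.
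\end{rem}

\end{document}
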